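# STABLE GRAPHICAL CONVERGENCE OF SUMS OF MONOTONE MAPPINGS OF TYPE (D)

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider two sequences of maximal monotone mappings of type (D) on a Banach space which converge graphically to maximal monotone limits. A uniform qualification condition on their domains is shown to imply convergence of the sums. When the domains of the limits meet, the condition is also necessary for this convergence to survive all type (D) perturbations that vanish in graph distance. The result contains the finite-dimensional theorem of Pennanen, Rockafellar and Théra and the theorem of Attouch, Riahi and Théra. For type (D) mappings with an interiority condition on the domains, the sum obeys a graph-distance estimate with optimal exponent 1/2. A counterexample in $\ell^1$ shows that type (D) cannot be omitted.

## 1. INTRODUCTION

Let $X\neq\{0\}$ be a real Banach space, not necessarily reflexive, with dual $X^*$ and closed unit ball $\mathbb B$. The product $X\times X^*$ carries the maximum norm. A mapping $T:X\rightrightarrows X^*$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for any two points $(x,x^*)$, $(y,y^*)$ of its graph, and *maximal monotone* if in addition it has no proper monotone extension. A maximal monotone mapping is of *type (D)* if

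$$\inf_{(y,y^*)\in\operatorname{gph}T}\langle x^{**}-y,\,x^*-y^*\rangle\le0\qquad\forall (x^{**},x^*)\in X^{**}\times X^*. \tag{1.1}$$

The class is due to Gossez [8]. Condition (1.1) is due to Simons [16], and its equivalence with the original definition was established in [10]. The class contains all maximal monotone mappings when $X$ is reflexive. In any Banach space it contains the subdifferentials of closed proper convex functions, and hence the normal cone mappings $N_C$ of nonempty closed convex sets.

We write $T_n\xrightarrow{g}T$, and speak of *graphical convergence*, when

(i) each point of $\operatorname{gph}T$ is the limit of points $z_n\in\operatorname{gph}T_n$, defined for large $n$;

(ii) $\operatorname{gph}T$ contains the limit of any convergent sequence $z_k\in\operatorname{gph}T_{n_k}$ with $n_k\to\infty$.

If the $T_n$ are monotone and $T$ is maximal monotone, then (i) implies (ii). For $r>0$, let $\operatorname{gph}_rT$ consist of the points of $\operatorname{gph}T$ of norm at most $r$, and let $\operatorname{dom}_rT$ be its projection on $X$. Put

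$$D_r(S,T)=\operatorname{dom}_rS-\operatorname{dom}_rT,$$

$$d_r(T,T')=\max\Big\{\sup_{z\in\operatorname{gph}_rT}\operatorname{dist}(z,\operatorname{gph}T'),\ \sup_{z\in\operatorname{gph}_rT'}\operatorname{dist}(z,\operatorname{gph}T)\Big\},$$

where an empty supremum is $0$. Two sequences $\{T_n\}$ and $\{T'_n\}$ are *asymptotic* if $d_r(T_n,T_n')\to0$ for all $r$. A sequence asymptotic to the constant sequence $T$ *converges in graph distance* to $T$. In infinite dimensions this is much more restrictive than graphical convergence. For instance, it excludes Galerkin approximation of the whole space by finite-dimensional subspaces.

Our subject is the passage from $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$ to $S_n+T_n\xrightarrow{g}S+T$. The two basic results come from [2] and [13]. In both, all the mappings are maximal monotone, $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$.

**Theorem 1.1** (Attouch, Riahi and Théra). *Let $X$ be reflexive, with $X$ and $X^*$ locally uniformly convex. Suppose that some $x\in\operatorname{dom}S\cap\operatorname{dom}T\cap\bigcap_n\operatorname{dom}S_n$ has a neighborhood $V$ for which $\bigcup_nS_n(V)$ is bounded. Then $S_n+T_n\xrightarrow{g}S+T$.*

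**Theorem 1.2** (Pennanen, Rockafellar and Théra). *Suppose that $\dim X<\infty$ and $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$. Then $0\in\operatorname{int}(\operatorname{dom}S_n-\operatorname{dom}T_n)$ for large $n$, and $S_n+T_n\xrightarrow{g}S+T$. Each point of $\operatorname{gph}(S+T)$ is a limit of points $(x_n,u_n+v_n)$ with bounded $u_n\in S_n(x_n)$ and $v_n\in T_n(x_n)$.*

An example in [13] shows that Theorem 1.2 is false in infinite dimensions. Later work recovered it by strengthening the mode of convergence. Pennanen, Revalski and Théra [12] treated graph-distance convergence in Hilbert spaces under an interior point condition. Penot and Zălinescu [14] treated it in reflexive spaces under a condition of Attouch–Brezis type on the limits.

The next theorem, which is the main result, keeps graphical convergence, allows any Banach space, and identifies the exact condition for the convergence of the sums to be stable.

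**Theorem 1.3.** *Let $S_n,T_n$ be of type (D), let $S,T$ be maximal monotone, and assume that $S_n\xrightarrow{g}S$ and $T_n\xrightarrow{g}T$. Consider the following statements.*

(a) *For every $h\in X$ there are $\lambda,r>0$ such that $\lambda h\in\operatorname{cl}\operatorname{co}D_r(S_n,T_n)$ for all large $n$.*

(b) *There are $r,\delta>0$ such that $\delta\mathbb B\subset D_r(S_n,T_n)$ for all large $n$.*

(c) *$S_n'+T_n'\xrightarrow{g}S+T$ for all sequences $\{S'_n\}$, $\{T'_n\}$ of type (D) mappings asymptotic to $\{S_n\}$, $\{T_n\}$, respectively.*

(d) *$S_n+L_n^*T_n(L_n\,\cdot+\,b_n)\xrightarrow{g}S+T$ whenever $b_n\to0$ in $X$ and $L_n$ are bounded linear operators on $X$ with $\|L_n-I\|\to0$.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *In particular,* (a) *implies*

$$S_n+T_n\xrightarrow{g}S+T.$$

*It also implies that $S_n+T_n$ is of type (D) for large $n$, and that sequences $u_n\in S_n(x_n)$, $v_n\in T_n(x_n)$ are bounded whenever $\{x_n\}$ and $\{u_n+v_n\}$ are.*

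*Conversely, suppose that $\operatorname{dom}S\cap\operatorname{dom}T\ne\emptyset$. Then* (c) $\Rightarrow$ (b). *Moreover,* (d) $\Rightarrow$ (b) *unless $S+T=N_{\{\bar x\}}$ for some point $\bar x$.*

The converse concerns stability: the sums of two particular sequences may converge without (b). The limits need not be of type (D). Nor does the proof use maximality of $S+T$, which in nonreflexive spaces can fail even under an interior point condition; see Yang [18].

Theorem 1.3 also determines when one sequence can be combined with *every* type (D) approximation of the other limit.

**Theorem 1.4.** *Let $S_n$ be of type (D), let $S,T$ be maximal monotone, and let $S_n\xrightarrow{g}S$. Suppose that there are a finite set $F\subset\operatorname{dom}T$ and $r,\delta>0$ with*

$$\delta\mathbb B\subset\operatorname{cl}\operatorname{co}(\operatorname{dom}_rS_n-F)\quad\text{for all large }n. \tag{1.2}$$

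*Then every sequence of type (D) mappings $T_n\xrightarrow{g}T$ satisfies* (b), *and so $S_n+T_n\xrightarrow{g}S+T$.*

*Conversely, assume that $\operatorname{gph}T$ is separable, that $\operatorname{dom}S\cap\operatorname{dom}T\neq\emptyset$, and that $S+T$ is not of the form $N_{\{\bar x\}}$. If $S_n+T_n\xrightarrow{g}S+T$ for every sequence of type (D) mappings $T_n\xrightarrow{g}T$, then (1.2) holds for some $F,r,\delta$.*

Theorems 1.1 and 1.2 are both special cases; see Remark 3.2. For a case covered by none of the results quoted above, let $A:X\to\mathbb R^m$ be bounded and linear, let $b\in\operatorname{int}A(\operatorname{dom}T)$, and put $M=A^{-1}(b)$. Choose a finite $F\subset\operatorname{dom}T$ with $b\in\operatorname{int}\operatorname{co}A(F)$. For every small $h$ there is an $f\in\operatorname{co}F$ with $h+f\in M$, so (1.2) holds for $S_n=N_M$. Hence $N_M+T_n\xrightarrow{g}N_M+T$ for all type (D) approximations of $T$, Galerkin approximations included, although neither limit domain need have an interior point.

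Uniform qualification conditions have long been used for sums of convex functions; see Azé and Penot [3] and El Hajioui and Mentagui [7]. Conditions (a) and (b) are their counterparts for mappings. In place of the resolvents and compactness used in [13], we rely on the approximate resolvents of Gossez [8] and Marques Alves and Svaiter [11]. These were applied to lower limits of mappings by Bueno, García and Marques Alves [5].

Section 2 derives estimates for a single pair of mappings, and Section 3 proves Theorems 1.3 and 1.4. Section 4 extends the graph-distance result of [14] to type (D) mappings in all Banach spaces and gives the optimal rate.

## 2. ESTIMATES FOR QUALIFIED PAIRS

Call the pair $(S,T)$ *$(r,\delta)$-qualified* if $\delta\mathbb B\subset\operatorname{cl}\operatorname{co}D_r(S,T)$. By separation, this means that

$$\sup\{\langle d,p\rangle\mid d\in D_r(S,T)\}\ge\delta|p|\qquad\forall p\in X^*.$$

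The same description by support functions gives the following rule for sets $D,D'\subset X$:

$$\delta\mathbb B\subset\operatorname{cl}\operatorname{co}D\ \text{ and }\ D\subset D'+\tfrac\delta2\mathbb B\quad\Longrightarrow\quad\tfrac\delta2\mathbb B\subset\operatorname{cl}\operatorname{co}D'. \tag{2.1}$$

In particular, if $(S,T)$ is $(r,\delta)$-qualified and $d_r(S,S')+d_r(T,T')<\delta/2$, then $(S',T')$ is $(r+\delta,\delta/2)$-qualified.

For $\mu>0$ define

$$q_\mu(x,x^*)=\frac{|x|^2}{2\mu}+\frac\mu2|x^*|^2+\langle x,x^*\rangle\ \ge\ \frac{(|x|-\mu|x^*|)^2}{2\mu},\qquad q=q_1.$$

The following is the equivalence of items 3 and 4 in [11, Theorem 3.6].

**Theorem 2.1** (Marques Alves and Svaiter). *A monotone mapping $A$ with closed graph on a Banach space is of type (D) if and only if*

$$\inf_{(x,x^*)\in\operatorname{gph}A}q(x-y,x^*-y^*)=0\qquad\text{for every }(y,y^*).$$

It is convenient to let the arguments of $S$ and $T$ differ by a vector $h$. Set

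$$\Gamma(S,T)=\{(h,t,u,w)\mid u\in S(t+h),\ w-u\in T(t)\}.$$

Thus $(t,w)\in\operatorname{gph}(S+T)$ exactly when $(0,t,u,w)\in\Gamma(S,T)$ for some $u$. If $S$ and $T$ are monotone, adding their monotonicity inequalities shows that any two points of $\Gamma(S,T)$ satisfy

$$\langle h-h',u-u'\rangle+\langle t-t',w-w'\rangle\ge0. \tag{2.2}$$

**Lemma 2.2.** *Let $S,T$ be of type (D), let $\mu>0$, and let $(y,y^*),(z,z^*)\in X\times X^*$. There is a point $(h,t,u,w)\in\Gamma(S,T)$ with*

$$q_\mu(h-z,u-z^*)+q(t-y,w-y^*)\le\mu/2. \tag{2.3}$$

*Every such point satisfies $|h-z|\le\mu(|u-z^*|+1)$.*

*Proof.* For the product mapping $S\times T$ on $X\times X$, the infimum in (1.1) is the sum of the infima for $S$ and $T$. Both are nonpositive, so $S\times T$ satisfies (1.1). At a point monotonically related to $S\times T$ both infima must vanish, so $S\times T$ is also maximal monotone.

Type (D) is preserved by isomorphic changes of variable and does not depend on the choice of an equivalent norm. The change of variable $(h,t)\mapsto(t+h,t)$ turns $S\times T$ into the mapping $(h,t)\mapsto(u,w)$ whose graph is $\Gamma(S,T)$. Apply Theorem 2.1 to this mapping with the norm $(|h|^2/\mu+|t|^2)^{1/2}$, whose dual norm is $(\mu|u|^2+|w|^2)^{1/2}$. This gives (2.3). The last assertion follows from the lower bound for $q_\mu$. $\square$

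The next lemma is a version for two mappings of the support function estimate in [13, Lemma 2.1].

**Lemma 2.3.** *Let $(S,T)$ be an $(r,\delta)$-qualified pair of monotone mappings, let $R\ge\max\{1,r\}$, and let $(h,t,u,w)\in\Gamma(S,T)$.*

(i) *If $h=0$ and $|t|,|w|\le R$, then $|u|\le6R^2/\delta$.*

(ii) *If $|y|,|y^*|\le R$ and $q(t-y,w-y^*)\le1$, then*

$$\delta|u|+\tfrac14\big(|t-y|^2+|w-y^*|^2\big)\le\langle h,u\rangle+r|h|+20R^2.$$

*Proof.* For $(a,a^*)\in\operatorname{gph}_rS$ and $(b,b^*)\in\operatorname{gph}_rT$, monotonicity gives

$$\langle t+h-a,u-a^*\rangle+\langle t-b,w-u-b^*\rangle\ge0,$$

that is,

$$\langle a-b,u\rangle\le\langle h,u\rangle+\langle t,w\rangle-\langle b,w\rangle-\langle t+h-a,a^*\rangle-\langle t-b,b^*\rangle.$$

Estimating the last three terms and taking the supremum over $a$ and $b$, we obtain

$$\delta|u|\le\langle h,u\rangle+\langle t,w\rangle+r(|h|+2|t|+|w|+2r). \tag{2.4}$$

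This proves (i). For (ii), put $\alpha=|t-y|$ and $\beta=|w-y^*|$. Then

$$\langle t,w\rangle\le1-\tfrac12(\alpha^2+\beta^2)+R\alpha+R\beta+R^2,\qquad r(2|t|+|w|+2r)\le2R\alpha+R\beta+5R^2.$$

Insert these in (2.4), and use $3R\alpha\le\frac14\alpha^2+9R^2$ and $2R\beta\le\frac14\beta^2+4R^2$. $\square$

**Lemma 2.4.** *Let $S_n,T_n$ be monotone and converge graphically to maximal monotone mappings $S,T$. Suppose that $(h_n,t_n,u_n,w_n)\in\Gamma(S_n,T_n)$, that $(h_n,t_n,w_n)\to(0,x,x^*)$, and that $\{u_n\}$ is bounded. Then $x^*\in(S+T)(x)$.*

*Proof.* Let $u$ be a weak* cluster point of $\{u_n\}$. Given $(a,a^*)\in\operatorname{gph}S$, choose $(a_n,a_n^*)\in\operatorname{gph}S_n$ converging to it. In the inequality $\langle t_n+h_n-a_n,u_n-a_n^*\rangle\ge0$, the first entry converges in norm and the second is bounded. Passing to a subnet gives $\langle x-a,u-a^*\rangle\ge0$. Hence $u\in S(x)$ by maximality. In the same way $x^*-u\in T(x)$. $\square$

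Part (iii) of the following proposition drives the convergence proofs. Part (i) is in substance the known sum theorem for type (D); see [11, Lemma 3.5] and [17]. We prove it, by an iteration of Brøndsted–Rockafellar type, because our hypothesis involves only a closed convex hull.

**Proposition 2.5.** *Let $(S,T)$ be an $(r,\delta)$-qualified pair of type (D) mappings.*

(i) *The sum $S+T$ is of type (D).*

(ii) *One has $\frac\delta2\mathbb B\subset D_{r'}(S,T)$ for a number $r'$ depending only on $r$ and $\delta$.*

(iii) *If $R\ge\max\{1,r\}$ and $(h,t,u,w)\in\Gamma(S,T)$ has $|t|,|w|\le R$, then*

$$\operatorname{dist}\big((t,w),\operatorname{gph}(S+T)\big)^2\le2|h|\,\big(|u|+20R^2/\delta\big).$$

*Proof.* (i) The graph of $S+T$ is closed, by Lemma 2.3(i) and Lemma 2.4 for constant sequences. It remains to verify the criterion in Theorem 2.1.

Fix $(y,y^*)$ and $R\ge\max\{1,r,|y|,|y^*|\}$, and let $0<\mu\le\min\{1,\delta/(2r)\}$. Call a point of $\Gamma(S,T)$ a *$\mu$-step from $(y,y^*)$* if it satisfies (2.3) with $z=0$ and $z^*=0$. Such a point has $\langle h,u\rangle\le1$ and

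$$r|h|\le r\mu(|u|+1)\le\tfrac\delta2|u|+R.$$

Lemma 2.3(ii) therefore gives $\frac\delta2|u|+\frac14(|t-y|^2+|w-y^*|^2)\le22R^2$. Hence

$$|u|\le44R^2/\delta,\qquad|t|,|w|\le11R. \tag{2.5}$$

Put $M=44(12R)^2/\delta$ and $K=(1+20M(M+1))^{1/2}$. Take $\mu$ so small that also $K\sqrt\mu\le1$, and set $\mu_k=4^{-k}\mu$. Let $(h_0,t_0,u_0,w_0)$ be a $\mu_0$-step from $(y,y^*)$. For $k\geq1$, let $(h_k,t_k,u_k,w_k)$ be a $\mu_k$-step from $(t_{k-1},w_{k-1})$.

We claim that $|t_k|,|w_k|\le12R$ for all $k$. For $k=0$ this follows from (2.5). Suppose that it holds for all indices below $k$. By (2.5) with $12R$ in place of $R$, we have $|u_j|\le M$ and $|h_j|\le\mu_j(M+1)$ for $0\le j\le k$. For $1\le j\le k$, (2.3) and (2.2) then give

$$|t_j-t_{j-1}|^2+|w_j-w_{j-1}|^2\le\mu_j+2\langle h_j-h_{j-1},u_j-u_{j-1}\rangle\le K^2\mu_j. \tag{2.6}$$

Summing the square roots shows that $(t_k,w_k)$ is within $K\sqrt\mu\le R$ of $(t_0,w_0)$. This proves the claim.

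Thus (2.6) holds for all $j$, and $(t_k,w_k)$ converges to a point $(x,x^*)$ within $K\sqrt\mu$ of $(t_0,w_0)$. Since $h_k\to0$ and $|u_k|\le M$, Lemma 2.4 shows that $x^*\in(S+T)(x)$. Finally, $q(t_0-y,w_0-y^*)\le\mu/2$, and $q$ is Lipschitz on bounded sets. Hence $q(x-y,x^*-y^*)\to0$ as $\mu\to0$.

(ii) Let $|a|\le\delta/2$. By (2.1), the pair $(S,T(\cdot-a))$ is $(r+\delta,\delta/2)$-qualified. By (i) and Theorem 2.1 there is a point $(0,t,u,w)\in\Gamma(S,T(\cdot-a))$ with $q(t,w)\le1$. Lemma 2.3(ii) bounds $|t|$, $|u|$ and $|w|$ in terms of $r$ and $\delta$. Since $u\in S(t)$, $w-u\in T(t-a)$ and $a=t-(t-a)$, the assertion follows.

(iii) Let $0<\eta\le1$. By (i) and Theorem 2.1 there is a point $(0,t',u',w')\in\Gamma(S,T)$ with $q(t'-t,w'-w)\le\eta$. Lemma 2.3(ii) gives $|u'|\le20R^2/\delta$, and (2.2) gives $\langle t'-t,w'-w\rangle\ge\langle h,u'-u\rangle$. Therefore

$$\tfrac12\big(|t'-t|^2+|w'-w|^2\big)\le\eta+|h|\big(|u|+20R^2/\delta\big).$$

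Let $\eta\to0$. $\square$

## 3. CONVERGENCE OF SUMS AND ITS STABILITY

For the converse in Theorem 1.3 we need to know that a large part of a type (D) graph determines its monotone extensions on a smaller ball.

**Lemma 3.1.** *Let $A$ be of type (D), let $A'$ be monotone, and let $\rho\ge1$. If $\operatorname{gph}_\rho A\ne\emptyset$ and $\operatorname{gph}_{8\rho}A\subset\operatorname{gph}A'$, then $\operatorname{gph}_\rho A'=\operatorname{gph}_\rho A$.*

*Proof.* Let $(y,y^*)\in\operatorname{gph}_\rho A'$ and $0<\eta\le1$. Choose $(x,x^*)\in\operatorname{gph}A$ with $q(x-y,x^*-y^*)\le\eta$, and put $\alpha=|x-y|$, $\beta=|x^*-y^*|$. Monotonicity against a point of $\operatorname{gph}_\rho A$ gives

$$\langle x-y,x^*-y^*\rangle\ge-2\rho(\alpha+\beta)-4\rho^2.$$

It follows that $(\alpha-2\rho)^2+(\beta-2\rho)^2\le18\rho^2$, so $\alpha,\beta\le7\rho$. Hence $(x,x^*)\in\operatorname{gph}_{8\rho}A\subset\operatorname{gph}A'$. Monotonicity of $A'$ now yields $\alpha^2+\beta^2\le2\eta$. As $\eta$ is arbitrary and $\operatorname{gph}A$ is closed, $(y,y^*)\in\operatorname{gph}A$. The reverse inclusion is part of the hypothesis. $\square$

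*Proof of Theorem 1.3.* We use the auxiliary statement

(b′) there are $r,\delta>0$ such that $(S_n,T_n)$ is $(r,\delta)$-qualified for all large $n$.

*Equivalence of* (a), (b) *and* (b′). Clearly (b) implies (a), and Proposition 2.5(ii) shows that (b′) implies (b). Assume (a), and put

$$E_k=\bigcap_{n\ge k}\operatorname{cl}\operatorname{co}D_k(S_n,T_n).$$

These closed convex sets increase with $k$ and contain $0$ for large $k$. By (a), $X=\bigcup_kkE_k$. Baire's theorem gives an interior point $h_0$ of some $E_k$. By (a) again, $-\lambda h_0\in E_l$ for some $\lambda>0$ and $l\ge k$. Convexity gives $0\in\operatorname{int}E_l$, which proves (b′).

*Consequences of* (b′). Proposition 2.5(i) shows that $S_n+T_n$ is of type (D) for large $n$. Lemma 2.3(i) gives the boundedness assertion. Together with Lemma 2.4, applied along subsequences, it also gives property (ii) in the definition of $S_n+T_n\xrightarrow{g}S+T$.

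For property (i), let $u\in S(x)$ and $v\in T(x)$. The convergence of $S_n$ and $T_n$ provides points

$$(h_n,t_n,u_n,w_n)\in\Gamma(S_n,T_n),\qquad(h_n,t_n,u_n,w_n)\to(0,x,u,u+v).$$

By Proposition 2.5(iii), the distance from $(t_n,w_n)$ to $\operatorname{gph}(S_n+T_n)$ tends to zero. Hence $S_n+T_n\xrightarrow{g}S+T$.

(b) $\Rightarrow$ (c) $\Rightarrow$ (d). Sequences as in (c) converge graphically to $S$ and $T$, and they satisfy (b′) by (2.1). The preceding step applies to them and proves (c).

In (d), the operator $L_n$ is invertible for large $n$. Then $T_n'=L_n^*T_n(L_n\cdot+b_n)$ is of type (D), and its graph is the image of $\operatorname{gph}T_n$ under

$$(t,v)\mapsto\big(L_n^{-1}(t-b_n),\,L_n^*v\big).$$

These maps and their inverses tend to the identity uniformly on bounded sets. So $\{T_n'\}$ is asymptotic to $\{T_n\}$, and (c) implies (d).

For the rest of the proof, fix $\bar x\in\operatorname{dom}S\cap\operatorname{dom}T$ and suppose that (b′) fails. There are indices $n_1<n_2<\cdots$ for which $(S_{n_k},T_{n_k})$ is not $(k,1/k)$-qualified. Hence there are $p_k\in X^*$ with $|p_k|=1$ and

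$$\langle d,p_k\rangle\le1/k\qquad\forall d\in D_k(S_{n_k},T_{n_k}). \tag{3.1}$$

We consider only large $k$, and we leave the mappings with all other indices unperturbed.

*Failure of* (c). The sets $\operatorname{dom}_kS_{n_k}$ and $\operatorname{dom}_kT_{n_k}$ are nonempty. Let $\gamma_k$ be the supremum of $p_k$ on the first. By (3.1), the two sets lie in the interiors of the half-spaces

$$H_k^-=\{x\mid\langle x,p_k\rangle\le\gamma_k+1/k\},\qquad H_k^+=\{x\mid\langle x,p_k\rangle\ge\gamma_k-2/k\},$$

respectively. Proposition 2.5(i) therefore shows that

$$S'_{n_k}=S_{n_k}+N_{H_k^-},\qquad T''_{n_k}=T_{n_k}+N_{H_k^+}$$

are of type (D). Their graphs contain $\operatorname{gph}_kS_{n_k}$ and $\operatorname{gph}_kT_{n_k}$. By Lemma 3.1, on any fixed ball they coincide with the graphs of $S_{n_k}$ and $T_{n_k}$ for large $k$.

Choose $a_k$ with $\langle a_k,p_k\rangle=4/k$ and $|a_k|\le5/k$, and put $T'_{n_k}=T''_{n_k}(\cdot-a_k)$. Then $\{S_n'\}$ and $\{T_n'\}$ are asymptotic to $\{S_n\}$ and $\{T_n\}$. But $p_k\le\gamma_k+1/k$ on $\operatorname{dom}S'_{n_k}$, whereas $p_k\ge\gamma_k+2/k$ on $\operatorname{dom}T'_{n_k}$. Thus $S'_{n_k}+T'_{n_k}$ has empty graph, and (c) fails.

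*Failure of* (d). We first construct points

$$(h_k,t_k,u_k,w_k)\in\Gamma(S_{n_k},T_{n_k})\quad\text{with}\quad h_k\to0,\quad t_k\to\bar x,\quad\{w_k\}\text{ bounded},\quad|u_k|\to\infty. \tag{3.2}$$

Take a convergent sequence $(\bar h_k,\bar t_k,\bar u_k,\bar w_k)\in\Gamma(S_{n_k},T_{n_k})$ with $\bar h_k\to0$ and $\bar t_k\to\bar x$. Put $\epsilon_k=1/k+|\bar h_k|$ and $\mu_k=\epsilon_k^{3/2}$. Choose $z_k$ with $\langle z_k,p_k\rangle=2\epsilon_k$ and $|z_k|\le3\epsilon_k$. Then $|z_k-\bar h_k|\le4\epsilon_k$, and (3.1) gives

$$\operatorname{dist}\big(z_k,D_k(S_{n_k},T_{n_k})\big)\ge\epsilon_k. \tag{3.3}$$

Let $(h_k,t_k,u_k,w_k)$ be given by Lemma 2.2 for $\mu=\mu_k$, $(y,y^*)=(\bar t_k,\bar w_k)$ and $(z,z^*)=(z_k,\bar u_k)$. Omitting the index $k$, we obtain from (2.3) and (2.2) that

$$\begin{aligned}|t-\bar t|^2+|w-\bar w|^2+\frac{|h-z|^2}{\mu}+\mu|u-\bar u|^2&\le\mu+2\langle z-\bar h,u-\bar u\rangle\\&\le\mu+\frac{16\epsilon^2}{\mu}+\mu|u-\bar u|^2.\end{aligned}$$

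Since $\epsilon_k^2/\mu_k\to0$, the first three properties in (3.2) follow. Suppose that $\{u_k\}$ had a bounded subsequence. Along it, $h_k\in D_k(S_{n_k},T_{n_k})$ for large $k$. Then (3.3) and Lemma 2.2 would give

$$\epsilon_k\le|h_k-z_k|\le\epsilon_k^{3/2}(|u_k-\bar u_k|+1),$$

which is impossible. This proves (3.2).

Now let $x^*\in X^*$ be arbitrary, and put $s_k=t_k+h_k$ and $v_k=w_k-u_k$. Since $|v_k|\to\infty$, there are $e_k\to0$ in $X$ with $\langle e_k,v_k\rangle=1$. Define

$$L_{n_k}x=x+\langle x,x^*-w_k\rangle e_k,\qquad b_{n_k}=t_k-L_{n_k}s_k.$$

Then $\|L_{n_k}-I\|\to0$, $b_{n_k}\to0$ and $L_{n_k}^*v_k=x^*-u_k$. Consequently

$$x^*\in S_{n_k}(s_k)+L_{n_k}^*T_{n_k}(L_{n_k}s_k+b_{n_k}),\qquad s_k\to\bar x.$$

If (d) holds, it follows that $(S+T)(\bar x)=X^*$. By monotonicity, $S+T=N_{\{\bar x\}}$. $\square$

The exception in the last implication does occur. In a Hilbert space, take $S_n=nI$ and $T_n=N_{\{0\}}$, both of which converge to $N_{\{0\}}$. For large $n$ the sums in (d) equal $N_{\{c_n\}}$ with $c_n\to0$, so (d) holds. But $D_r(S_n,T_n)=(r/n)\mathbb B$, so (b) fails.

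*Proof of Theorem 1.4.* Assume (1.2), and let $T_n\xrightarrow{g}T$. As $F$ is finite, there is an $r'\ge r$ such that $F\subset\operatorname{dom}_{r'}T_n+\frac\delta2\mathbb B$ for large $n$. By (2.1), the pair $(S_n,T_n)$ is then $(r',\delta/2)$-qualified, and Theorem 1.3 applies.

For the converse, let $G_1\subset G_2\subset\cdots$ be nonempty finite subsets of $\operatorname{gph}T$ with dense union. Let $F_k$ be the projection of $G_k$ on $X$, and let $Y_k=\operatorname{span}F_k$. In finite dimensions, every nonempty monotone set has a maximal monotone extension whose domain lies in the closed convex hull of the original domain; see [6] and [4, Chapter II]. So there is a maximal monotone $M_k:Y_k\rightrightarrows Y_k^*$ with $\operatorname{dom}M_k\subset\operatorname{co}F_k$ whose graph contains $(x,x^*|_{Y_k})$ for each $(x,x^*)\in G_k$. Define the monotone mapping $A_k$ by

$$\operatorname{gph}A_k=\{(x,x^*)\in Y_k\times X^*\mid x^*|_{Y_k}\in M_k(x)\}.$$

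Consider the infimum in (1.1) for $A_k$. If $x^{**}\notin Y_k$, it is $-\infty$, because the values of $A_k$ are invariant under addition of $Y_k^\perp$. If $x^{**}\in Y_k$, it is the corresponding infimum for $M_k$, which is nonpositive and vanishes only on $\operatorname{gph}M_k$. Hence $A_k$ is maximal monotone and of type (D).

Suppose that (1.2) fails for all $F,r,\delta$. Choose $n_1<n_2<\cdots$ with

$$\tfrac1k\mathbb B\not\subset\operatorname{cl}\operatorname{co}(\operatorname{dom}_kS_{n_k}-F_k),$$

and put $T_n=A_k$ for $n_k\le n<n_{k+1}$. Since $G_k\subset\operatorname{gph}A_k$, we have $T_n\xrightarrow{g}T$. Since $\operatorname{dom}A_k\subset\operatorname{co}F_k$, statement (b) fails. By Theorem 1.3, so does (d). The perturbed mappings $T'_n$ that violate (d) are of type (D) for large $n$ and converge graphically to $T$, but $S_n+T_n'$ does not converge to $S+T$. $\square$

*Remark 3.2.* In Theorem 1.1 we may take $V$ to be an open ball. The nonempty set $V\cap\operatorname{dom}S_n$ is closed in $V$, by weak compactness and maximality. It is also open, because a maximal monotone mapping on a reflexive space is locally bounded at a point of its domain only if that point is interior [15]. Hence $V\subset\operatorname{dom}_rS_n$ for some $r$ and all $n$. This gives (1.2) with $F=\{x\}$.

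In Theorem 1.2 there are finite sets $E\subset\operatorname{dom}S$ and $F\subset\operatorname{dom}T$ with $0\in\operatorname{int}\operatorname{co}(E-F)$. Approximating the points of $E$ and using (2.1) gives (1.2), and all the conclusions of Theorem 1.2 follow from Theorem 1.3. Conversely, in finite dimensions (b) implies $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$ by compactness. Thus (b) is equivalent there to the hypothesis of Theorem 1.2.

We now show that maximal monotonicity of $T_n$ cannot replace type (D), even when $S_n$ is a fixed bounded subdifferential and $T=0$. Let $X=\ell^1$, with unit vectors $e_n$, and let $S_n=S=\partial|\cdot|$. Consider the following truncations $G_n:\ell^1\to\ell^\infty$ of the skew operator of Gossez [9]:

$$(G_nx)_k=\sum_{j>k}x_j-\sum_{n\le j<k}x_j\quad(k\ge n),\qquad(G_nx)_k=0\quad(k<n).$$

The mappings $T_n(x)=G_n(nx+\frac12e_n)$ are monotone, continuous and everywhere defined, hence maximal monotone. For finitely supported $x$ we have $T_n(x-e_n/(2n))=0$ when $n$ is large, so $T_n\xrightarrow{g}0$. Statement (b) holds with $r=1$ and $\delta=1/2$. Also, $\mathbf 1=(1,1,\dots)$ belongs to $(S+T)(0)$.

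Suppose that $\xi\in S(x)+T_n(x)$ and $\theta=|\xi-\mathbf 1|<1/2$. Put $z=\sum_{k\ge n}x_ke_k$ and $m=\sum_{k\ge n}x_k$. Letting $k\to\infty$ in $1-\theta\le\xi_k\le1+(T_nx)_k$ gives $nm\le\theta-\frac12$, so $m<0$. Since $\langle z,G_nx\rangle=0$, we get

$$\tfrac12|z|\le|z|-\tfrac12\sum_{k>n}x_k=\langle z,\xi\rangle\le m+\theta|z|<\tfrac12|z|,$$

a contradiction. The range of $S+T_n$ thus stays at distance at least $1/2$ from $\mathbf 1$, and the sums do not converge to $S+T$.

## 4. CONNECTIONS WITH GRAPH-DISTANCE CONVERGENCE

Under graph-distance convergence, qualification passes from the limits to the sequences by (2.1), so a hypothesis on the limits suffices. For reflexive spaces, the convergence of the sums in this setting is due to Penot and Zălinescu [14]. Quantitative stability estimates in Hilbert spaces go back to Attouch, Moudafi and Riahi [1]. Proposition 2.5 gives a rate that involves no geometric property of $X$.

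**Theorem 4.1.** *Let $S,T$ be of type (D), and assume that $\operatorname{co}(\operatorname{dom}S-\operatorname{dom}T)$ is absorbing, as is the case when $0\in\operatorname{int}(\operatorname{dom}S-\operatorname{dom}T)$. There are $r\ge1$ and $\delta>0$ with the following property. Let $R\ge r$ and $\sigma=8R^2/\delta$, and let $S',T'$ be type (D) mappings with*

$$\epsilon:=d_\sigma(S,S')+d_\sigma(T,T')<\min\{1,\delta\}.$$

*Then $S'+T'$ is of type (D), $0\in\operatorname{int}(\operatorname{dom}S'-\operatorname{dom}T')$, and*

$$d_R(S+T,S'+T')\le15R\sqrt{\epsilon/\delta}.$$

*In particular, if type (D) mappings $S_n$ and $T_n$ converge to $S$ and $T$ in graph distance, then $S_n+T_n$ converges to $S+T$ in graph distance.*

*Proof.* The constant sequences $S,T$ satisfy (a) of Theorem 1.3. Hence $(S,T)$ is $(r_0,2\delta)$-qualified for some $r_0\ge1$ and $\delta>0$. Put $r=r_0+2\delta$. Since $\delta\le R$, we have $1\le R\le R^2/\delta$, and in particular $\sigma\ge r_0$. By (2.1), both $(S,T)$ and $(S',T')$ are $(r,\delta)$-qualified. The first two assertions now follow from Proposition 2.5.

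Let $\epsilon<\epsilon'<1$. Take $(x,x^*)\in\operatorname{gph}_R(S+T)$, and write $x^*=u+v$ with $u\in S(x)$ and $v\in T(x)$. By Lemma 2.3(i), $|u|\le6R^2/\delta$. Thus $(x,u)\in\operatorname{gph}_\sigma S$ and $(x,v)\in\operatorname{gph}_\sigma T$.

Approximating these two points in $\operatorname{gph}S'$ and $\operatorname{gph}T'$, we obtain $(h',t',u',w')\in\Gamma(S',T')$ such that each of $|h'|$, $|t'-x|$, $|u'-u|$ and $|w'-x^*|$ is at most $\epsilon'$. Then $|t'|,|w'|\le2R$ and $|u'|\le8R^2/\delta$. Proposition 2.5(iii), with $2R$ in place of $R$, gives

$$\operatorname{dist}\big((x,x^*),\operatorname{gph}(S'+T')\big)\le\epsilon'+\sqrt{176R^2\epsilon'/\delta}\le15R\sqrt{\epsilon'/\delta}.$$

The same argument applies with the two pairs interchanged. Let $\epsilon'$ decrease to $\epsilon$. $\square$

The exponent $1/2$ cannot be increased, even for subdifferentials in the Euclidean plane. Let

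$$C=\{x\mid x_2\ge x_1^2/2\},\qquad S=N_C,\qquad T_\epsilon=\partial g_\epsilon,\quad g_\epsilon(x)=\max\{x_2-\epsilon,0\},$$

and put $T=T_0$. Then $\operatorname{dom}T=\mathbb R^2$, $S+T=N_C+(0,1)$, and $d_\sigma(T,T_\epsilon)\le\epsilon$ for every $\sigma$.

For $0<\epsilon\le1/8$, the point $x=(\sqrt{2\epsilon},\epsilon)$ satisfies $(x,0)\in\operatorname{gph}_1(S+T_\epsilon)$. Every $(y,y^*)\in\operatorname{gph}(S+T)$ has $y^*=(\lambda y_1,1-\lambda)$ for some $\lambda\ge0$. If such a point lies within $\theta\le1/2$ of $(x,0)$, then $\lambda\ge1/2$ and $|y_1|\le2\theta$, so $\sqrt{2\epsilon}\le3\theta$. Consequently

$$d_R(S+T,S+T_\epsilon)\ge\tfrac13\sqrt{2\epsilon}\qquad\text{for every }R\ge1.$$
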